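# Copositive and Completely Positive Cones of Order at Least Three Are Determined by Their Face Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $p\ge 3$. We prove that a closed pointed convex cone of any finite dimension is linearly isomorphic to the copositive cone $\mathcal{COP}^p$ as soon as the two cones have isomorphic face lattices, and that the lattice isomorphism is then induced by a linear map. The same holds for the completely positive cone $\mathcal{CP}^p$. No continuity or smoothness is assumed. In particular, all automorphisms of these lattices come from nonnegative monomial matrices, and for $p\ge5$ no closed pointed spectrahedral shadow has either lattice. The results extend to the copositive and completely positive cones over an arbitrary proper cone $P\subset\mathbb R^p$, with one restriction: in the copositive case with non-polyhedral $P$, the linear isomorphism is shown to agree with the lattice isomorphism on exposed faces. The results fail for $p=2$.

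## 1. Introduction

Faces of the copositive cone $\mathcal{COP}^p$ and of its dual, the completely positive cone $\mathcal{CP}^p$, underlie regularization and duality in copositive optimization, and their description is a long-standing task [1,2]. The maximal faces of $\mathcal{COP}^p$ were found in [3], and the smallest face containing a given matrix in [4]. Kostyukova and Tchemisova [5,6] represented every face by finitely many zeros and index sets. Extreme rays are classified for $p\le 6$ [7]. Chains of faces, and faces of copositive cones over a second-order cone, are studied in [8,9].

In [6], the authors ask what can be recovered about a face from incomplete data. We ask this about the whole cone, and keep very little data: the set of faces and the inclusions between them. Dimensions, topology and exposedness are all forgotten.

For a general cone, these data say little. All second-order cones of dimension at least three have the same face lattice, and the realization spaces of polytopes can be arbitrarily complicated [10]. We show that for $p\ge3$ *the face lattice of $\mathcal{COP}^p$ has only one realization, up to linear isomorphism*, and that the same is true of $\mathcal{CP}^p$. Both statements remain valid when the orthant is replaced by any proper cone $P\subset\mathbb R^p$ (Theorems 1 and 2). The lattice isomorphism itself is induced by a linear map in the completely positive case, and in the copositive case when $P$ is polyhedral (Theorems 1 and 3).

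The closest earlier results on these cones describe their *linear* automorphisms. They are due to Gowda, Sznajder and Tao [11] for completely positive cones and to Shitov [12] for $\mathcal{COP}^p$. There, both the linearity of the map and the target cone are assumed, whereas here they are conclusions. Convex bodies with modular face lattices are compared with cones of semidefinite matrices in [13], and Kuiper [14] characterized the Veronese surface among tight surfaces. The face lattice of $\mathcal{COP}^p$ is not modular and carries no topology to start from.

Our proof uses two classical ideas: the projection of the Veronese surface from two of its points onto a quadric, and the von Staudt–Darboux argument that cross-ratios determine the real field. Non-exposed faces are handled by the representation from [5,6].

Section 2 fixes the notation. Section 3 contains a criterion for recognizing the Veronese map among the extreme rays of a cone. The main theorems are proved in Section 4. Section 5 gives consequences and examples, and Section 6 summarizes the results.

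## 2. Basic Notation and Preliminary Results

### 2.1. Cones and Face Lattices

A cone $C$ in a finite-dimensional real space $W$ is *proper* if it is closed, convex, pointed and spans $W$. Its dual cone is $C^*$. The nonempty faces of $C$, ordered by inclusion, form a lattice $\mathfrak F(C)$ with join $\vee$. The *height* of a face $G$ is the largest length of a chain of faces contained in $G$; it is finite. An order isomorphism of face lattices preserves intersections, joins, heights, extreme rays and maximal faces.

We use the following standard facts (see, e.g., [15]).

* **(F1)** A face $G$ is generated by its extreme rays, and $G=C\cap\operatorname{span}G$. Each $w\in C$ lies in the relative interior of one face, $\operatorname{face}(w)$. This face consists of all $w'\in C$ with $w-\varepsilon w'\in C$ for some $\varepsilon>0$. Also, $\operatorname{face}(w+w')=\operatorname{face}(w)\vee\operatorname{face}(w')$.
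* **(F2)** Each face $G\ne C$ lies in a maximal face. A maximal face is exposed, and every nonzero $f\in C^*$ vanishing on it exposes it. Intersections of exposed faces are exposed.
* **(F3)** Every extreme ray is a limit of exposed rays (Straszewicz's theorem).
* **(F4)** Three distinct extreme rays are linearly independent. In a three-dimensional proper cone, all but countably many boundary rays lie in only one supporting plane.

### 2.2. Copositive and Completely Positive Cones

Let $\mathcal S^p$ be the space of symmetric $p\times p$ matrices with the trace inner product. For a subspace $Y\subset\mathbb R^p$, put $\mathcal S(Y):=\operatorname{span}\{yy^\top:y\in Y\}$.

From now on, $p\ge3$ unless stated otherwise, and $P\subset\mathbb R^p$ is a proper cone with interior $P^\circ$. The cones
$$\mathcal{COP}(P):=\{D\in\mathcal S^p: t^\top Dt\ge0\ \ \forall t\in P\},\qquad \mathcal{CP}(P):=\operatorname{conv}\{tt^\top:t\in P\}$$
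are proper and dual to each other. For $P=\mathbb R^p_+$, they are $\mathcal{COP}^p$ and $\mathcal{CP}^p$. The extreme rays of $\mathcal{CP}(P)$ are spanned by the matrices $tt^\top$, $t\in P\setminus\{0\}$.

A *zero* of $D\in\mathcal{COP}(P)$ is a vector $t\in P\setminus\{0\}$ with $t^\top Dt=0$. The matrix $D$ is on the boundary of $\mathcal{COP}(P)$ exactly when it has a zero. By the optimality conditions, a zero satisfies $Dt\in P^*$. If a zero belongs to $P^\circ$, then $D\succeq0$.

For $t\in P\setminus\{0\}$, put
$$F_t:=\{D\in\mathcal{COP}(P):t^\top Dt=0\}.$$
We also need the set
$$\mathcal A:=\{a\in\mathbb R^p\setminus\{0\}:a^\perp\cap P^\circ\neq\varnothing\}.$$
It consists of the linear forms that take both signs on $P$, so it is open. Since $p\ge3$, it meets every hyperplane $t^\perp$.

**Lemma 1.**

*(a) The maximal faces of $\mathcal{COP}(P)$ are the faces $F_t$, and its exposed faces are their intersections.*

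*(b) If a subspace $\Lambda$ satisfies $\Lambda^\perp\cap P^\circ\ne\varnothing$, then $\Pi(\Lambda):=\{D\in\mathcal S(\Lambda):D\succeq0\}$ is an exposed face of $\mathcal{COP}(P)$. In particular, $aa^\top$ spans an exposed ray for each $a\in\mathcal A$.*

*(c) If a subspace $Y$ meets $P^\circ$, then $\mathcal{CP}(P\cap Y)$ is a face of $\mathcal{CP}(P)$. It equals $\operatorname{face}(\sum_i t_it_i^\top)$ whenever the vectors $t_i\in P\cap Y$ span $Y$ and one of them lies in $P^\circ$.*

**Proof.** (a) A relative interior point of a proper face has a zero $t$, and then the face lies in $F_t$. A semidefinite matrix with kernel $\mathbb Rt$ belongs to $F_t$ and to no other face of this family. Finally, $\sum t_it_i^\top$ exposes $\bigcap F_{t_i}$.

(b) The set $\Pi(\Lambda)$ is the intersection of the faces $F_t$ with $t\in\Lambda^\perp\cap P^\circ$.

(c) The face is exposed by a semidefinite matrix with kernel $Y$. A form on $Y$ that is nonnegative on $P\cap Y$ and vanishes at all $t_i$ is semidefinite, and hence zero. So $\sum t_it_i^\top$ is a relative interior point. $\square$

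The next result is Proposition 2 in [5], in the form stated as Lemma 2 in [6].

**Lemma 2.** *Every face of $\mathcal{COP}^m$ has the form*
$$\{D\in\mathcal{COP}^m: e_k^\top D\tau(i)=0,\ k\in L(i),\ i\in I\},$$
*where $I$ is finite, $\tau(i)\in\mathbb R^m_+\setminus\{0\}$ and $\operatorname{supp}\tau(i)\subset L(i)\subset\{1,\dots,m\}$.*

## 3. Recognizing the Veronese Map

### 3.1. Maps That Preserve Equal Cross-Ratios

**Lemma 3.** *Let $I\subset\mathbb R$ be an open interval and let $\alpha:I\to\mathbb{RP}^1$ be injective. Suppose that the quadruples $(\alpha(x_i))_{i=1}^4$ and $(\alpha(g(x_i)))_{i=1}^4$ have the same cross-ratio whenever $g$ is an increasing affine map and all $x_i$, $g(x_i)$ lie in $I$. Then $\alpha$ is the restriction of a projective transformation.*

**Proof.** For four distinct real numbers, define $\kappa$ by moving them into $I$ with an increasing affine map and taking the cross-ratio of their images under $\alpha$. By hypothesis, $\kappa$ is well defined. Fix three points of $I$, and extend $\alpha$ to $\mathbb R$ so that the cross-ratio with these three points is given by $\kappa$. Any finite set can be moved into $I$. Therefore the extension is injective, and all its cross-ratios are given by $\kappa$.

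It follows that for each increasing affine map $g$ there is a unique $M_g\in PGL_2(\mathbb R)$ with $\alpha\circ g=M_g\circ\alpha$, and $g\mapsto M_g$ is an injective homomorphism.

Let $M_h$ correspond to $x\mapsto x+h$, $h\ne0$. It has infinite order and is conjugate to $M_{2h}=M_h^2$. The ratio $\lambda$ of its eigenvalues thus satisfies $\lambda^2=\lambda^{\pm1}$. Since the order is not three, $\lambda=1$, and $M_h$ is parabolic. The maps $M_h$ commute, so they have a common fixed point, which we move to $\infty$. They become translations, and $\alpha(0)\ne\infty$ by injectivity.

Normalize $\alpha(0)=0$ and $\alpha(1)=1$. Then $\alpha$ is additive. For $m>0$, the transformation corresponding to $x\mapsto mx$ normalizes the group of the $M_h$. So it fixes $\infty$, as well as $0$, and therefore $\alpha(mx)=\alpha(m)\alpha(x)$. In particular $\alpha(m^2)>0$. Thus $\alpha$ is additive and increasing, and it is the identity. $\square$

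### 3.2. The Planar Case

We identify points and lines of $\mathbb{RP}^2$ with subspaces of $\mathbb R^3$. In the expression $xx^\top$, the symbol $x$ denotes any nonzero vector of the point $x$. In this subsection, we assume the following.

* **(A1)** $X$ is a nonempty connected open set of points, and $\mathcal L$ is an open set of lines. Each point of $X$ lies on a line of $\mathcal L$.
* **(A2)** $\rho$ is an injective map from $X$ to the set of extreme rays of a proper cone $C\subset W$.
* **(A3)** For every $L\in\mathcal L$, there is a three-dimensional exposed face $G_L$ of $C$ such that, for $x\in X$, we have $\rho(x)\subset G_L$ if and only if $x\in L$.

The map $\rho$ is not assumed to be continuous. Put $\Sigma_L:=\operatorname{span}G_L$. By (F4), any three of the rays $\rho(x)$, $x\in L\cap X$, span $\Sigma_L$.

**Lemma 4.** *Let two distinct lines $L_1,L_2\in\mathcal L$ meet at $x\in X$. Let $r\in X\setminus(L_1\cup L_2)$ lie on a line $M\in\mathcal L$ that meets $L_1$ and $L_2$ in distinct points of $X$. Then $\Sigma_{L_1}$, $\Sigma_{L_2}$ and $\rho(r)$ span a space of dimension six.*

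**Proof.** Write $\Sigma_i:=\Sigma_{L_i}$, and fix a nonzero $w\in\rho(x)$. Let $y\in L_1$ and $z\in L_2$ range over small neighborhoods of $M\cap L_1$ and $M\cap L_2$. Then $y,z\in X$, and the line $yz$ belongs to $\mathcal L$ and misses $x$. Choose $f_{yz}\in C^*$ exposing $G_{yz}$, with $f_{yz}(w)=1$.

Call $y$ *regular* if $G_{L_1}$ has only one supporting plane in $\Sigma_1$ along $\rho(y)$. Define regular $z$ in the same way. By (F4), all but countably many points are regular. For regular $y$, the restriction $f_{yz}|_{\Sigma_1}$ does not depend on $z$. For regular $z$, the restriction $f_{yz}|_{\Sigma_2}$ does not depend on $y$.

We first show that $\Sigma_1\cap\Sigma_2=\mathbb Rw$. The two spaces differ by (F1), so otherwise their intersection is a plane. Fix a regular $y$. All the functionals $f_{yz}$ then vanish at one and the same nonzero vector $v$ of this plane. Consider the image of $G_{L_2}$ in the two-dimensional space $\Sigma_2/\mathbb Rv$. The functional $f_{yz}$ is nonnegative on it, vanishes on the image of $\rho(z)$, and does not vanish on the image of $\rho(z')$ for $z'\ne z$. Hence a planar convex cone has infinitely many boundary rays, which is impossible. So $\dim(\Sigma_1+\Sigma_2)=5$.

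Now take two lines through $r$, close to $M$, that meet $L_1$ and $L_2$ in regular points $y,z$ and $y',z'$, respectively. On $\Sigma_1+\Sigma_2$ we have
$$f_{yz}+f_{y'z'}=f_{yz'}+f_{y'z}.$$
On the nonzero vectors of $\rho(r)$, the left side vanishes and the right side is positive. Therefore $\rho(r)\not\subset\Sigma_1+\Sigma_2$. $\square$

**Proposition 1.** *Under (A1)–(A3), there is an injective linear map $\Theta:\mathcal S^3\to W$ such that $\Theta(xx^\top)\in\rho(x)$ for all $x\in X$. Moreover, $\Sigma_L=\Theta(\mathcal S(L))$ for every $L\in\mathcal L$ that meets $X$.*

**Proof.** Take a point of $X$ and three lines of $\mathcal L$ through it. On two of them, choose further points $t,t'\in X$. Introduce affine coordinates $(\xi,\eta)$ in which the first point is the origin, $t$ and $t'$ are the points at infinity of the vertical and horizontal axes, and the third line is $\eta=\xi$.

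For a small interval $I$ around $0$, the square $I\times I$ lies in $X$. The vertical lines $A_\xi$ and horizontal lines $B_\eta$, $\xi,\eta\in I$, belong to $\mathcal L$. So do the lines $\eta=m\xi+c$ with $(m,c)$ near $(1,0)$.

*Step 1: projection onto a quadric.* Let $\pi$ be the quotient map of $W$ by the span of $\rho(t)$ and $\rho(t')$. Apply Lemma 4 to $A_\xi$, $A_{\xi'}$ and $r=t'$. It shows that the spaces $\pi\Sigma_{A_\xi}$ are two-dimensional and pairwise intersect in $\{0\}$. The same holds for the spaces $\pi\Sigma_{B_\eta}$.

The ray $\pi\rho(\xi,\eta)$ is nonzero by (F4), and lies in both $\pi\Sigma_{A_\xi}$ and $\pi\Sigma_{B_\eta}$. Each space of either family is spanned by two such rays. Consequently, all these spaces lie in one four-dimensional space $E$. In projective terms, they are two families of pairwise skew lines, and each line of one family meets each line of the other.

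Such families lie in the two rulings of a quadric. Indeed, identify $E$ with $\mathbb R^2\otimes\mathbb R^2$ so that three members of the first family are $e_1\otimes\mathbb R^2$, $e_2\otimes\mathbb R^2$ and $(e_1+e_2)\otimes\mathbb R^2$. Their common transversals are the spaces $\mathbb R^2\otimes\beta$, and the common transversals of three of those are the spaces $\alpha\otimes\mathbb R^2$. Thus there are injective maps $\alpha,\beta:I\to\mathbb{RP}^1$ with
$$\operatorname{span}\pi\rho(\xi,\eta)=\alpha(\xi)\otimes\beta(\eta).$$

*Step 2: $\alpha$ and $\beta$ are projective.* Let $L$ be the line $\eta=m\xi+c$, with $(m,c)$ near $(1,0)$. Since $\dim\pi\Sigma_L\le3$, some nonzero bilinear form vanishes at all pairs $(\alpha(\xi),\beta(m\xi+c))$. By injectivity, this form is not a product of two linear forms. Hence
$$\beta(m\xi+c)=M_{m,c}\,\alpha(\xi),\qquad M_{m,c}\in PGL_2(\mathbb R),$$
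whenever $\xi$ and $m\xi+c$ lie in $I$. In particular, $\beta=M_{1,0}\alpha$.

So the cross-ratios of $\alpha$ are invariant under affine maps close to the identity. For an arbitrary increasing affine map $g$, we pass from the identity to $g$ in small steps along $(1-s)\,\mathrm{id}+sg$. If a quadruple starts and ends in $I$, it stays in $I$. Lemma 3 now applies. After a change of basis, $\alpha(\xi)=[1:\xi]$ and $\beta(\eta)=[1:\eta]$.

*Step 3: the local formula.* In a suitable basis of $\pi^{-1}(E)$, the fifth and sixth basis vectors span $\rho(t')$ and $\rho(t)$, and the line containing $\rho(\xi,\eta)$ is spanned by
$$\big(1,\ \xi,\ \eta,\ \xi\eta,\ u(\xi,\eta),\ v(\xi,\eta)\big).\tag{1}$$
The space $\Sigma_{A_\xi}$ has dimension three and contains $\rho(t)$. Therefore $u=u_0(\xi)+u_1(\xi)\eta$.

Along the line $\eta=m\xi+c$, the six coordinates in (1) span a space of functions of dimension at most three, and this space contains $1,\xi,\xi^2$. So, on a smaller interval, $u_0+(m\xi+c)u_1$ is a polynomial of degree at most two for all $(m,c)$ near $(1,0)$. Varying $m$ and $c$, we see that the same is true of $u_1$, $\xi u_1$ and $u_0$. Thus $u$ is a polynomial of degree at most two near the origin. By symmetry, so is $v$.

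Near the origin, the vector (1) therefore equals $\Theta(xx^\top)$, where $x=(1,\xi,\eta)^\top$ and $\Theta$ is linear. The image of $\Theta$ contains $\Sigma_{A_\xi}$ and $\Sigma_{B_\eta}$ for small $\xi,\eta$. By Lemma 4, it has dimension six, so $\Theta$ is injective.

*Step 4: continuation.* Let $X_0$ be the interior of the set of $x\in X$ with $\Theta(xx^\top)\in\operatorname{span}\rho(x)$. It is nonempty. If $L\in\mathcal L$ meets $X_0$, then $\Sigma_L=\Theta(\mathcal S(L))$.

We claim that in this case $L\cap X\subset X_0$. Every $x$ close to a point of $L\cap X$ lies on two lines $L',L''\in\mathcal L$ that meet $X_0$. Then
$$\rho(x)\subset\Sigma_{L'}\cap\Sigma_{L''}=\mathbb R\,\Theta(xx^\top),\tag{2}$$
which proves the claim.

Let $x\in X$ be a limit point of $X_0$. Choose $L\in\mathcal L$ through $x$ and another point $x'\in L\cap X$. A line joining $x'$ to a point of $X_0$ close to $x$ belongs to $\mathcal L$. By the claim, first $x'\in X_0$ and then $x\in X_0$. Since $X$ is connected, $X_0=X$.

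Finally, take $\omega$ in the interior of $C^*$. The function $\omega(\Theta(xx^\top))$ does not vanish on $X$, so it has constant sign. We replace $\Theta$ by $-\Theta$ if necessary. $\square$

### 3.3. From Planes to Higher Dimensions

Let $X\subset\mathbb R^p\setminus\{0\}$, and let $\rho$ assign extreme rays of $C$ to the points of $X$, with $\rho(x)=\rho(x')$ exactly when $x$ and $x'$ are proportional. A *model* of $\rho$ on a subspace $Y$ is a linear map $\Theta:\mathcal S(Y)\to W$ such that $\Theta(xx^\top)\in\rho(x)\setminus\{0\}$ for all $x\in X\cap Y$.

**Lemma 5.** *Let $x_0\in Y\cap\operatorname{int}X$.*

*(a) Two models on $Y$ differ by a positive factor.*

*(b) If $\dim Y\ge3$ and there is a model on each three-dimensional subspace of $Y$ containing $x_0$, then there is a model on $Y$.*

**Proof.** (a) Write $\Theta'(xx^\top)=\lambda(x)\Theta(xx^\top)$ for $x\in Y\cap\operatorname{int}X$. Two non-proportional points of this set belong to a quadruple of pairwise non-proportional points of the set lying in one two-dimensional subspace. The four matrices $xx^\top$ satisfy a linear relation with nonzero coefficients, while any three of their images are independent by (F4). Hence $\lambda$ is constant. The matrices $xx^\top$, $x\in Y\cap\operatorname{int}X$, span $\mathcal S(Y)$.

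(b) Scale the models so that they agree at $x_0x_0^\top$. By (a), they agree on the intersections of their subspaces. So they define a map $Q:Y\to W$, equal to $\Theta(yy^\top)$ on each of these subspaces. The restriction of $Q$ to every two-dimensional subspace is a quadratic map. By the parallelogram law, $Q$ is a quadratic map on $Y$, that is, a linear function of $yy^\top$. $\square$

## 4. Reconstruction of the Cones from Their Face Lattices

### 4.1. The Completely Positive Cone

**Theorem 1.** *Let $P\subset\mathbb R^p$, $p\ge3$, and $C\subset W$ be proper cones, and let $\varphi:\mathfrak F(\mathcal{CP}(P))\to\mathfrak F(C)$ be an order isomorphism. Then there is a linear bijection $\Theta:\mathcal S^p\to W$, unique up to a positive factor, such that $\varphi(G)=\Theta(G)$ for every face $G$. In particular, $C=\Theta(\mathcal{CP}(P))$.*

**Proof.** For $t\in P\setminus\{0\}$, put $\rho(t):=\varphi(\mathbb R_+tt^\top)$. For a subspace $Y$ meeting $P^\circ$, put $G_Y:=\varphi(\mathcal{CP}(P\cap Y))$.

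*Step 1: if $\dim L=2$ and $L$ meets $P^\circ$, then $\dim G_L=3$.* Let $c,c'$ generate $P\cap L$. The cone $\mathcal{CP}(P\cap L)$ is isomorphic to $\mathcal{CP}^2$. Its nonzero proper faces are its extreme rays and the cone generated by $cc^\top$ and $c'c'^\top$. Hence the relative boundary of $G_L$ is the union of the rays $\rho(t)$, $t\in P\cap L$, and the two-dimensional face $\Gamma:=\rho(c)+\rho(c')$. As there are infinitely many rays, $\dim G_L\ge3$.

Suppose that $\dim G_L\ge4$. Then $\Gamma$ is nowhere dense in the relative boundary of $G_L$. So a relative interior point $w$ of $\Gamma$ is a limit of points $w_n\in\rho(t_n)$ with $t_n\in P\cap L$.

Take $s\in P^\circ\setminus L$, a nonzero $g\in\rho(s)$, and $Y:=L+\mathbb Rs$. Each $w_n+g$ lies in the proper face $G_{\operatorname{span}(t_n,s)}$ of $G_Y$. Therefore $w+g$ lies in the relative boundary of $G_Y$. But Lemma 1(c) gives
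$$\operatorname{face}(w+g)=\rho(c)\vee\rho(c')\vee\rho(s)=G_Y,$$
a contradiction.

*Step 2: construction of $\Theta$.* Let $Y$ be a three-dimensional subspace meeting $P^\circ$. In the projective plane of $Y$, let $X$ be the set of points represented in $P^\circ$, and let $\mathcal L$ be the set of lines meeting $X$. By Lemma 1(c), each $G_L$, $L\in\mathcal L$, is a maximal face of $G_Y$, and hence is exposed in $G_Y$. So (A1)–(A3) hold for the cone $G_Y$.

Proposition 1 gives an injective linear map on $\mathcal S(Y)$ that sends $tt^\top$ into $\rho(t)$ for $t\in P^\circ\cap Y$. A boundary point of $P\cap Y$ lies on two lines of $\mathcal L$, so (2) holds for it too, and the sign is correct by continuity. The map is therefore a model of $\rho$ on $Y$. By Lemma 5, $\rho$ has a model $\Theta$ on $\mathbb R^p$, unique up to a positive factor.

Faces are generated by their extreme rays, so $\Theta(G)=\varphi(G)$ for all faces $G$. In particular, $\Theta$ is surjective. Suppose that $\Theta(V)=0$ with $V\ne0$. The line through an interior point of $\mathcal{CP}(P)$ in the direction $V$ meets the boundary, because the cone is pointed. These two points have the same image. That image lies both in the interior of $C$ and in a proper face, which is impossible. $\square$

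### 4.2. The Copositive Cone

In this subsection, $C\subset W$ is a proper cone and $\varphi:\mathfrak F(\mathcal{COP}(P))\to\mathfrak F(C)$ is an order isomorphism. For $a\in\mathcal A$, put $\rho(a):=\varphi(\mathbb R_+aa^\top)$. Then
$$\rho(a)\subset\varphi(F_t)\iff a^\top t=0.\tag{3}$$

**Lemma 6.** *If $\dim\Lambda=2$ and $\Lambda^\perp\cap P^\circ\neq\varnothing$, then $G:=\varphi(\Pi(\Lambda))$ has dimension three.*

**Proof.** The nonzero proper faces of $G$ are the rays $\rho(a)$, $a\in\Lambda\setminus\{0\}$. Hence $\dim G\ge3$. The relative boundary $S$ of a compact base of $G$ is a sphere of dimension $\dim G-2$, and its points correspond bijectively to the directions $a$ in $\Lambda$. It suffices to show that removing finitely many points disconnects $S$.

Take $t\in\Lambda^\perp\cap P^\circ$ and put $Y:=\Lambda+\mathbb Rt$. By Carathéodory's theorem, $t$ is a nonnegative combination of generators $b_1,b_2,b_3$ of three distinct extreme rays of $P\cap Y$. These vectors span $Y$, none is proportional to $t$, and
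$$P\cap\operatorname{span}(b_i,b_j)=\operatorname{cone}(b_i,b_j).$$

Let $D_{ij}\succeq0$ have kernel $\operatorname{span}(b_i,b_j)$, and let $g_{ij}$ be a relative interior point of $\varphi(\operatorname{face}(D_{ij}))$. For $w\in S\cap\rho(a)$, (F1) gives
$$w+g_{ij}\in\partial C\iff aa^\top+D_{ij}\text{ has a zero}\iff(a^\top b_i)(a^\top b_j)\le0.$$
Since $\partial C$ is closed, the last inequality defines a closed subset of $S$. Thus each set
$$S_i:=\{a:(a^\top b_i)(a^\top b_j)\le0\ \text{ for both } j\ne i\}$$
is closed in $S$.

Remove from $S$ the at most three directions orthogonal to some $b_i$. For every remaining $a$, the three numbers $a^\top b_i$ do not all have the same sign, because $a^\top t=0$. So $a$ lies in exactly one $S_i$. When $a$ passes through a removed direction, some but not all of these numbers change sign. Hence at least two of the $S_i$ contain remaining points, and the remaining set is disconnected. $\square$

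**Lemma 7.** *The map $\rho$ has a model on $\mathbb R^p$.*

**Proof.** Let $p=3$. Take for $X$ the points represented in $\mathcal A$, and for $\mathcal L$ the lines $t^\perp$, $t\in P^\circ$. The set $X$ is the union of these lines, which pairwise intersect, so it is connected. The faces $\varphi(F_t)=\varphi(\Pi(t^\perp))$ are maximal, and they are three-dimensional by Lemma 6. Proposition 1 gives the model.

Let $p\ge4$ and $t\in P^\circ$. For a three-dimensional subspace $Y\subset t^\perp$, apply Proposition 1 to the cone $\varphi(\Pi(Y))$, using all points and all lines of the projective plane of $Y$. Condition (A3) holds by Lemma 6, since $\Pi(\Lambda)$ is a maximal face of $\Pi(Y)$ for each two-dimensional $\Lambda\subset Y$. Lemma 5(b) then gives a model $\Theta_t$ on $t^\perp$.

Fix $t_0\in P^\circ$, and scale each $\Theta_t$ to agree with $\Theta_{t_0}$ on $\mathcal S(t^\perp\cap t_0^\perp)$. Any two models $\Theta_t,\Theta_{t'}$ are proportional on $\mathcal S(t^\perp\cap t'^\perp)$. They agree there, because $t^\perp\cap t'^\perp\cap t_0^\perp\ne\{0\}$. We obtain a map $Q$ on $\mathcal A\cup\{0\}$ that equals $\Theta_t(aa^\top)$ on each $t^\perp$.

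Choose a basis $t_1,\dots,t_p$ in $P^\circ$ and use the coordinates $a_i=t_i^\top a$. There is a quadratic map $\widetilde Q$ on $\mathbb R^p$ that agrees with $Q$ on all hyperplanes $a_i=0$. Its coefficient of $a_ja_k$ is read from any hyperplane with $i\notin\{j,k\}$, and does not depend on this choice.

For each $t\in P^\circ$, the quadratic map $\widetilde Q-Q$ on $t^\perp$ vanishes on the subspaces $t^\perp\cap t_i^\perp$. These include at least $p-1\ge3$ distinct hyperplanes of $t^\perp$. So $\widetilde Q=Q$ on $t^\perp$, and $\widetilde Q$ defines the required model. $\square$

So far, only rays of rank one have been located. The remaining extreme rays could still lie outside the image of the model. We exclude this without classifying them.

**Theorem 2.** *Let $P\subset\mathbb R^p$, $p\ge3$, and $C\subset W$ be proper cones, and let $\varphi:\mathfrak F(\mathcal{COP}(P))\to\mathfrak F(C)$ be an order isomorphism. Then there is a linear bijection $\Theta:\mathcal S^p\to W$, unique up to a positive factor, such that $C=\Theta(\mathcal{COP}(P))$ and $\varphi(G)=\Theta(G)$ for every exposed face $G$.*

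**Proof.** Let $\Theta$ be the model from Lemma 7 and let $\Theta^*$ be its adjoint. Uniqueness follows from Lemmas 1(b) and 5(a). The maximal faces of $C$ are the faces $\varphi(F_t)$.

*Step 1: if $f\in C^*$ exposes $\varphi(F_t)$, then $\Theta^*f$ is a positive multiple of $tt^\top$.* Put $Z:=\Theta^*f$. By (3), the form $a^\top Za$ is nonnegative on the open set $\mathcal A$, and vanishes there exactly on $t^\perp$. Each point of $\mathcal A\cap t^\perp$ is a local minimizer, so it lies in $\ker Z$. These points span $t^\perp$, which proves the claim.

The matrices $tt^\top$, $t\in P$, span $\mathcal S^p$. Hence $\Theta$ is injective.

*Step 2: the section of $C$ by the image of $\Theta$.* Let $f$ span an exposed ray of $C^*$, say $\mathbb R_+f=C^*\cap w^\perp$ with $w\in C$. The point $w$ lies in some maximal face $\varphi(F_t)$. A functional exposing that face vanishes at $w$, so it is a multiple of $f$. Thus $f$ exposes $\varphi(F_t)$.

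By (F3), the exposed rays of $C^*$ suffice to define $C$. Together with Step 1, this gives
$$\Theta^{-1}(C)=\mathcal{COP}(P),\qquad\Theta^{-1}(\varphi(F_t))=F_t.\tag{4}$$

*Step 3: $\varphi(F_t)$ is the smallest face of $C$ containing $\Theta(F_t)$.* For a face $G$ of $\mathcal{COP}(P)$, let $\psi(G)$ be the smallest face of $C$ containing $\Theta(G)$. It equals $\operatorname{face}(\Theta D)$ for a relative interior point $D$ of $G$. By (F1) and (4), $\Theta^{-1}(\psi(G))=G$. So $\psi$ preserves strict inclusions and does not decrease heights.

By (4), $\psi(F_t)\subset\varphi(F_t)$. The face $\varphi(F_t)$ has the same height as $F_t$, and its proper subfaces have smaller height. Therefore $\psi(F_t)=\varphi(F_t)$.

*Step 4: surjectivity.* Let $f$ span an extreme ray of $C^*$. By (F3) and Steps 1 and 2, $\Theta^*f$ belongs to the closed set $\{tt^\top:t\in P\}$. So $f$ vanishes on $\Theta(F_t)$ for some $t\in P\setminus\{0\}$. By Step 3, it vanishes on $\varphi(F_t)$, and by (F2) it exposes this face.

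Now let $R$ be an exposed ray of $C$. Write an exposing functional as a sum of extreme functionals. We obtain
$$R=\bigcap_i\varphi(F_{t_i})=\varphi(G),\qquad G:=\bigcap_iF_{t_i}.$$
Here $G$ is a ray, and $\Theta(G)\subset R$ by (4). Since $\Theta$ is injective, $R=\Theta(G)$.

Thus all exposed rays of $C$ lie in the image of $\Theta$. By (F3), $\Theta$ is surjective. Now (4) gives $C=\Theta(\mathcal{COP}(P))$ and $\varphi(F_t)=\Theta(F_t)$. The statement about exposed faces follows from Lemma 1(a). $\square$

### 4.3. Non-Exposed Faces

**Theorem 3.** *If $P$ in Theorem 2 is polyhedral, in particular if $P=\mathbb R^p_+$, then $\varphi(G)=\Theta(G)$ for every face $G$.*

**Proof.** The maps $\varphi$ and $\Theta$ preserve intersections and joins, and they agree on exposed rays. So it suffices to show that every face is an intersection of joins of exposed rays.

For $t\in P\setminus\{0\}$ and a face $\Phi$ of $P$ containing $t$, put
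$$\mathcal K(t,\Phi):=\{D\in\mathcal{COP}(P):x^\top Dt=0\ \ \forall x\in\Phi\}.$$
This is a face, since $Dt\in P^*$ for $D\in F_t$. For the orthant, these are the faces with singleton defining sets from Section 4 of [6].

Let the nonzero columns $g_1,\dots,g_m$ of a matrix $B$ generate $P$. Then $\mathcal{COP}(P)$ is the preimage of $\mathcal{COP}^m$ under $D\mapsto B^\top DB$. By (F1), each of its faces is the preimage of a face of $\mathcal{COP}^m$. Lemma 2 therefore represents every face as
$$\bigcap_{i\in I}\mathcal K(t_i,\Phi_i),\tag{5}$$
where $t_i=B\tau(i)$ and $\Phi_i$ is the smallest face of $P$ containing all $g_k$, $k\in L(i)$.

Fix $t$ and $\Phi$. Let $h_j$, $j\in J$, be the inner normals of the facets of $P$, and let $J(\Phi)$ index the facets containing $\Phi$. For $i\ne j$, a quadratic form vanishing on both facets is a multiple of $(h_i^\top x)(h_j^\top x)$. Hence $H_{ij}:=h_ih_j^\top+h_jh_i^\top$ spans an exposed ray.

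Choose a basis $a_1,\dots,a_{p-1}$ of $t^\perp$ in $\mathcal A$, and put
$$D_0:=\sum_ka_ka_k^\top+\sum_{i\in J(\Phi)}\sum_{j\ne i}H_{ij}.$$
The zeros of $D_0$ are the positive multiples of $t$. Moreover,
$$D_0t=\gamma\sum_{i\in J(\Phi)}h_i,\qquad\gamma:=\sum_{j\in J}h_j^\top t>0.$$
So $\{x\in P:x^\top D_0t=0\}=\Phi$, and $D_0\in\mathcal K(t,\Phi)$.

Write $\operatorname{face}(D_0)$ in the form (5). Each $t_i$ is then a multiple of $t$, and each $\Phi_i$ lies in $\Phi$. Therefore $\operatorname{face}(D_0)=\mathcal K(t,\Phi)$. By (F1), this face is the join of the exposed rays spanned by the summands of $D_0$. $\square$

## 5. Consequences and Examples

**Corollary 1.** *Let $P\subset\mathbb R^p$, $p\ge3$, and $P'\subset\mathbb R^{p'}$ be proper cones. The following are equivalent:*

1. *$\mathcal{COP}(P)$ and $\mathcal{COP}(P')$ have isomorphic face lattices;*
2. *$\mathcal{CP}(P)$ and $\mathcal{CP}(P')$ have isomorphic face lattices;*
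3. *$P$ and $P'$ are linearly isomorphic.*

*For $p\ge3$, the order automorphisms of $\mathfrak F(\mathcal{COP}^p)$ and of $\mathfrak F(\mathcal{CP}^p)$ are exactly the maps $G\mapsto MGM^\top$, where $M$ is a nonnegative monomial matrix.*

**Proof.** Clearly, statement 3 implies statements 1 and 2. Conversely, either of these gives a linear bijection $\Theta$ of $\mathcal{CP}(P)$ onto $\mathcal{CP}(P')$, by Theorem 1, or by Theorem 2 and duality. In particular, $p=p'$.

The matrix $\Theta(xx^\top)$ has rank one for $x\in P\setminus\{0\}$. Its $2\times2$ minors are polynomials in $x$, so it has rank one for all $x\neq0$. By connectedness, it is positive semidefinite. The same holds for $\Theta^{-1}$. Thus $\Theta$ is an automorphism of the semidefinite cone, and so $\Theta(Z)=MZM^\top$ for an invertible $M$ [16]. Comparing extreme rays gives $MP=\pm P'$.

The automorphisms of the orthant are the nonnegative monomial matrices. The last assertion now follows from Theorems 1 and 3. $\square$

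Bodirsky, Kummer and Thom [17] proved that $\mathcal{COP}^p$ is not a spectrahedral shadow for $p\ge5$. Duals of spectrahedral shadows are spectrahedral shadows, so the same is true of $\mathcal{CP}^p$. By Theorems 1 and 2, the face lattice alone forces this property.

**Corollary 2.** *For $p\ge5$, no proper cone that is a spectrahedral shadow has a face lattice isomorphic to $\mathfrak F(\mathcal{COP}^p)$ or to $\mathfrak F(\mathcal{CP}^p)$.*

Adiprasito and Padrol [18] showed that every polytope with algebraic vertices is a face of a projectively unique polytope. For general cones, the analogous statement needs no algebraicity.

**Corollary 3.** *Every proper cone $K\subset\mathbb R^n$, $n\ge2$, is linearly isomorphic to an exposed face of a proper cone that is determined, up to linear isomorphism, by its face lattice.*

**Proof.** Put $P:=K^*\times\mathbb R_+$. The forms in $\mathcal{COP}(P)$ that vanish on $K^*\times\{0\}$ and at $(0,1)$ make up an exposed face. They are exactly the forms $x_{n+1}\,d^\top x$ with $d\in K$. Apply Theorem 2. $\square$

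**Example 1.** The assumption $p\ge3$ is necessary. A base of $\mathcal{COP}^2$ is bounded by two segments and a conic arc. A base of $\mathcal{CP}^2$ is bounded by one segment and a conic arc. Replace the arc by a strictly convex arc that has the same endpoints, lies inside the base, and is not contained in a conic. The face lattice does not change, but the new cone is not linearly isomorphic to the old one. Also, every permutation of the interior points of the arc defines a lattice automorphism.

**Example 2.** The cones $P$ over convex pentagons all have the same face lattice, and they form a two-parameter family up to linear isomorphism. By Corollary 1, the face lattices of the six-dimensional cones $\mathcal{COP}(P)$ distinguish all members of this family. Likewise, the second-order cones in $\mathbb R^3,\mathbb R^4,\dots$ share one face lattice, while the face lattices of their copositive cones are pairwise non-isomorphic.

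## 6. Summary of the Results and Conclusions

Let $P\subset\mathbb R^p$, $p\ge3$, be a proper cone. Suppose that only the inclusions between faces are known. The following information can be recovered.

**A.** From $\mathfrak F(\mathcal{CP}(P))$: the cone $\mathcal{CP}(P)$ and the position of each of its faces, up to one linear isomorphism.

**B.** From $\mathfrak F(\mathcal{COP}(P))$: the cone $\mathcal{COP}(P)$ and the position of each of its exposed faces, up to one linear isomorphism.

**C.** From $\mathfrak F(\mathcal{COP}(P))$ with polyhedral $P$, including the standard copositive cone: also the position of each non-exposed face.

**D.** From either lattice: the cone $P$, up to linear isomorphism.

Two questions remain open. We do not know whether Theorem 3 holds for all non-polyhedral $P$. We also do not know whether the lattice of exposed faces alone determines these cones among all proper cones, since Lemma 6 and Step 1 in the proof of Theorem 1 use all faces.
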